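\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\MM}{\mathfrak{M}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rema}{Remark}

\begin{document}

\title{Diffusion processes\\ with prescribed band crossing times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what can be learnt about a one-dimensional diffusion from the times at which it
crosses the band between two levels. We first exhibit two diffusions with elementary
drifts whose crossing times have exactly the same laws as those of the Ornstein-Uhlenbeck
process. We then solve the inverse problem for recurrent generalised diffusions: we
determine which pairs of laws can be those of the up- and down-crossing times, and show
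that the diffusions producing a given pair are parametrised by an infinite product of
explicit compact convex subsets of the plane. The parametrisation extends to any finite
set of levels. For the Ornstein-Uhlenbeck process the product is a Hilbert cube, whatever
the band, and diffusions with analytic drifts are dense in it. We also show that, when the
spectrum is discrete, the crossing times leave at most two possible values for the
relaxation rate, and that the ratio of these values can be arbitrarily large.
\end{abstract}

\section{Introduction}

A process is often observed only through the times at which it crosses some thresholds.
Such a record is unchanged when the process and the thresholds undergo a common increasing
transformation, which makes it attractive for heavy-tailed data. Borovkov and
Decrouez~\cite{BD} modelled log prices by $Y_t=h(X_t)$, where $h$ is an unknown increasing
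function and $X$ is an Ornstein-Uhlenbeck (OU) process with relaxation rate~$\alpha$. They
noticed that $\alpha$ can be consistently estimated from the number of crossings of the
band between two levels $A<B$, given the values of the stationary distribution function at
$A$ and~$B$. This takes the OU form of the driver for granted. One would like to know
whether the crossings could reveal that the driver is some other diffusion, and whether
they would then still determine the relaxation rate. The durations of successive crossings
are independent, so the question is how much of a diffusion is encoded in two laws, those
of the passage times from $A$ to $B$ and from $B$ to~$A$.

For a single level the matter is settled. Answering a question of It\^o and
McKean~\cite{IM}, Knight~\cite{Kn} and Kotani and Watanabe~\cite{KW} used Krein's theory of
strings to describe all possible inverse local times. It follows from their work that the
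record of when a diffusion is above, at and below one level determines it up to an
increasing transformation. The law of a single passage time was analysed by
Kent~\cite{Ke}, and the class of such laws was characterised by Yamazato~\cite{Ya1,Ya2}.
Bal and Chou~\cite{BC} recovered a coefficient of the diffusion from an exit time law,
provided that it is already known on half of the domain. The recent reconstruction results
of~\cite{KRS,NV} use data from a continuum of starting points. For a band, neither the
possible pairs of laws nor the set of diffusions sharing a given pair seems to have been
described.

The objective of this paper is to give both descriptions, with no smoothness or ergodicity
assumptions. To a pair of laws we attach explicit convex sets $K_1,K_2,\ldots$ in the
plane. The pair comes from a diffusion if and only if none of these sets is empty, and then
each choice of one point from each $K_k$ gives exactly one such diffusion. Whether the
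solution is unique depends on the spectrum. The Brownian motion is determined by the
crossings of any band. The OU process is determined by the crossings of no band: it always
shares them with an infinite-dimensional family of diffusions with analytic drifts.

Our starting point is Yamazato's factorisation of the Laplace transform of a passage time.
The main new step is to show that the constraints which two such factorisations place on
the unknown process separate into independent convex constraints, one for each eigenvalue
of the band. The non-uniqueness is caused by coinciding eigenvalues of adjacent intervals.
This mechanism is known from the three spectra problem~\cite{GS,Ec}, where it occurs only
for exceptional data; here it is the rule. The product structure recalls the isospectral
tori of Hill's equation~\cite{MT}. To obtain smooth examples we use the Darboux-Crum
transformation~\cite{Cr}, employed to move a Dirichlet eigenvalue as in~\cite{GST2}; for
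its probabilistic meaning see~\cite{KY}. Such transforms of the harmonic oscillator are
familiar in quantum mechanics~\cite{Ad,FHM}, and in our examples only the statements about
crossing times are claimed to be new.

Section~\ref{Sec2} presents two examples. Section~\ref{Sec3} states the solution of the
inverse problem, first for two levels and then for finitely many. In Section~\ref{Sec4} we
return to the OU model and its relaxation rate. All proofs are collected in
Section~\ref{Sec5}.

\section{Two examples}
\label{Sec2}

We measure time in units of $1/\alpha$ and space in units of the stationary standard
deviation. The OU process is then the case $v(x)=-x$ of the equation
\begin{equation}\label{sde}
dX_t=v(X_t)\,dt+\sqrt2\,dW_t ,
\end{equation}
where $W$ is the standard Wiener process. Its relaxation rate, that is, the smallest
positive eigenvalue of minus the generator, equals~1. Consider the drifts
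\begin{equation}\label{drifts}
v_1(x)=-x-\frac{4x}{1+x^2},\qquad v_2(x)=-x+\frac{4x}{1+x^2}-\frac{8x^3}{3+x^4}.
\end{equation}
They have the following properties. The first is proved at the end of Section~\ref{Sec5},
and the other two are checked by differentiation.

\begin{enumerate}
\item[{\bf [E$_1$]}] For both drifts, the passage times from $-1$ to $1$ and from $1$ to
$-1$ have the same laws as for the OU process.

\item[{\bf [E$_2$]}] For $v_1$ the relaxation rate equals~3, the corresponding
eigenfunction being the increasing function $x^3+3x$.

\item[{\bf [E$_3$]}] For $v_2$ the stationary law is bimodal. With $\Phi$ denoting the
standard normal distribution function, its distribution function is
\[
\Phi_2(x)=\Phi(x)+\frac{x(x^2-1)}{x^4+3}\,\Phi'(x),\qquad\mbox{so that}\quad
\Phi_2(\pm1)=\Phi(\pm1).
\]
\end{enumerate}

Let $X$ be the OU process and let $\tilde X$ have drift $v_2$. For any continuous strictly
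increasing $h$, the processes $h(X_t)$ and $h(\Phi^{-1}(\Phi_2(\tilde X_t)))$ have the same
stationary distribution, and their crossings of the band $[h(-1),h(1)]$ have the same law.
No amount of such data can tell the single-well driver from the double-well one.

\section{The inverse problem and its solution}
\label{Sec3}

\subsection{The setting}

An increasing transformation puts a recurrent regular diffusion on its natural scale and
sends the levels $A,B$ to $0,1$. What remains is the speed measure $m$, a locally finite
measure on $\R$, the generator being $\frac{d}{dm}\frac{d}{dx}$. Thus two diffusions have
the same $m$ if and only if one is an increasing transform of the other, with the levels
corresponding. As in~\cite{Kn,KW,Ya1}, we allow the support of $m$ to have gaps, across
which the process jumps. The passage time from $x$ to $y$ is
\begin{equation}\label{loc}
\int_\R L_\tau(z)\,m(dz),
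\end{equation}
where $L$ is the occupation density of the process $x+\sqrt2\,W$ and $\tau$ is the time at
which that process hits~$y$. For levels outside the support of $m$ we take this as the
definition.

Let $\MM$ be the set of locally finite measures whose support has infinitely many points in
$(0,1)$, with the vague topology. It contains the speed measures of all recurrent regular
diffusions. Denote by $T_\up$ and $T_\dn$ the passage times from 0 to 1 and from 1 to~0. We
call two measures {\em twins\/} if they give the same law to $T_\up$ and the same law to
$T_\dn$. A twin of a measure from $\MM$ will be seen to belong to~$\MM$.

By the {\em spectrum\/} of $m$ we mean that of $-\frac{d}{dm}\frac{d}{dx}$ in $L^2(m)$. The
same operator on $(0,1)$ with zero boundary values has eigenvalues $0<\mu_1<\mu_2<\cdots$
and eigenfunctions $\phi_1,\phi_2,\ldots$ We call the pairs
\[
(\mu_k,\gamma_k),\qquad \gamma_k:=\ln\bigl|\phi_k'(0+)/\phi_k'(1-)\bigr|,\qquad k\ge1,
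\]
the {\em band data\/} of~$m$.

\subsection{Two levels}

We say that a function $\Psi$ has {\em phase\/} $\xi\ge0$ if
\begin{equation}\label{phase}
\ln\Psi(\lambda)=\int_0^\infty\Bigl(\frac1t-\frac1{t+\lambda}\Bigr)\xi(t)\,dt
\quad(\lambda\ge0),\qquad \int_0^\infty\frac{\xi(t)\,dt}{t(1+t)}<\infty .
\end{equation}
Such a function extends analytically to the complement of $(-\infty,0]$. The boundary value
of its argument at $-t$ from above is $\pi\xi(t)$, so the phase is unique a.e.

Suppose we are given two laws on $[0,\infty)$, candidates for those of $T_\up$ and
$T_\dn$. Let
\[
U(\lambda):=1/\E e^{-\lambda T_\up},\qquad D(\lambda):=1/\E e^{-\lambda T_\dn}.
\]
If $U$ and $D$ have phases $\xi_\up$ and $\xi_\dn$, we define for $k\ge1$ the (possibly
empty) interval
\[
I_k:=\{\mu>0:\ \xi_\up,\xi_\dn\le k\ \mbox{a.e.\ on }(0,\mu),\quad
\xi_\up,\xi_\dn\ge k\ \mbox{a.e.\ on }(\mu,\infty)\}.
\]
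For $\mu\in I_k$ the limits
\[
u(\mu):=\lim_{\ep\dn0}\ln|U(-\mu+i\ep)|,\qquad d(\mu):=\lim_{\ep\dn0}\ln|D(-\mu+i\ep)|
\]
will be shown to exist in $[-\infty,\infty)$. Put
\[
K_k:=\{(\mu,\gamma)\in I_k\times\R:\ -d(\mu)\le\gamma\le u(\mu)\},
\]
and let $J_k$ be the projection of $K_k$ on the first axis. Our main result is as follows.

\begin{thm}\label{thm1}
{\rm (i)}~The two laws are those of $T_\up$ and $T_\dn$ for some $m\in\MM$ if and only if
$U$ and $D$ have phases and $K_k\ne\emptyset$ for all $k\ge1$.

\smallskip
{\rm (ii)}~In that case the sets $K_k$ are compact and convex, and
$\max J_k<\min J_{k+1}$. The map taking a measure to its band data is a homeomorphism from
the set of all $m$ with these two laws onto $K_1\times K_2\times\cdots$.
\end{thm}

When the spectrum is discrete, $K_k$ is either a point or a lens bounded by two strictly
convex arcs. A typical diffusion sits at one of the two tips of each lens. At the other
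points of $K_k$, one or both of the half-lines outside the band have a Dirichlet eigenvalue
exactly equal to $\mu_k$, and this eigenvalue produces no pole in $U$ or~$D$.

\begin{rema}{\rm
The number of crossings in one direction, which is the statistic used in~\cite{BD}, is a
renewal process whose steps are commute times $T_\up+T_\dn$. A law is that of a commute
time if and only if the reciprocal of its Laplace transform has a phase $\xi$ and the pair
$\xi_\up=\xi_\dn=\xi/2$ passes the test in~(i). Indeed, if $(\mu,\gamma)\in K_k$ for some
pair of phases, then $(\mu,0)$ belongs to the set $K_k$ built from their average.
Reflection about $1/2$ interchanges $U$ and $D$ and changes the signs of the $\gamma_k$.
Hence, by~(ii), every commute time law is produced by a symmetric speed measure.
}\end{rema}

The solution is unique precisely when every $K_k$ is a point. The next theorem relates this
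to the spectrum.

\begin{thm}\label{thm2}
Let $m\in\MM$ and $k\ge1$.

\smallskip
{\rm (i)}~If $\mu_k$ is not in the spectrum of $m$, then $K_k$ has interior points.

\smallskip
{\rm (ii)}~If $\mu_k$ is an interior point of the spectrum and is not a Dirichlet
eigenvalue for $(-\infty,0)$ or for $(1,\infty)$, then $K_k$ is a point.
\end{thm}

For example, let $v(x)=-\beta x/(1+x^2)$ in~\eqref{sde}. This gives the Brownian motion for
$\beta=0$ and a stationary law with power tails for $\beta>1$. The associated Schr\"odinger
potential $v^2/4+v'/2$ is integrable, so the spectrum is $[0,\infty)$ and no half-line has
a positive eigenvalue. These processes are therefore determined by the crossings of any one
band. On the other hand, take any regular diffusion with discrete spectrum and fix~$A$.
Each $\mu_k$ is strictly decreasing in $B$, so for all but countably many $B$ every $K_k$
has interior points.

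\subsection{Several levels}

Now let $0=a_0<a_1<\cdots<a_p=1$. The {\em record\/} of these levels specifies, for each
$j$, the joint law of the time needed to reach a neighbouring level from $a_j$ and of the
neighbour reached. The probabilities of the neighbours fix the positions of the levels on
the natural scale, so nothing is lost by regarding them as known. Set
\[
C:=\{k\ge1:\ \phi_k(a_j)=0\ \mbox{ for all } j\}.
\]

\begin{thm}\label{thm3}
A measure has the same record as $m\in\MM$ if and only if it is a twin of $m$ whose band
data agree with those of $m$ for all $k\notin C$. Hence the set of such measures is
homeomorphic to $\prod_{k\in C}K_k$.
\end{thm}

Uniqueness in the case $C=\emptyset$ is in essence the three spectra theorem~\cite{GS,Ec}.
The point of Theorem~\ref{thm3} is that additional levels never constrain a pair
$(\mu_k,\gamma_k)$ partially: they either fix it or leave it all of its freedom.

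\section{Consequences for model fitting}
\label{Sec4}

We now apply these results to the OU process and a band $[a,b]$. Everything said below
holds equally for $h(X)$ and the band $[h(a),h(b)]$.

\begin{thm}\label{thm4}
The following assertions hold for any $a<b$.

\smallskip
{\rm (i)}~Infinitely many of the sets $K_k$ have interior points, so that the set of twins
of the OU process is homeomorphic to the Hilbert cube $[0,1]^{\mathbb N}$.

\smallskip
{\rm (ii)}~Every twin whose band data differ from those of the OU process for only finitely
many $k$ is given by equation~\eqref{sde}, with the same levels $a,b$ and a real analytic
drift satisfying $v(x)=-x+O(1/|x|)$ as $|x|\to\infty$. Such twins are dense in the set of
all twins.
\end{thm}

So no test of the transformed OU model based on the crossings of one band is consistent
against all smooth alternatives. We make no claim about the regularity of the twins not
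covered by~(ii). Adding the median as a third level to a band $[-a,a]$ does not cure the
problem. In that case $C$ consists of the even numbers, the $\mu_{2k}$ are the eigenvalues
of $[0,a]$, and the proof of~(i) shows that a Hilbert cube of twins survives.

In spite of this, the relaxation rate is almost determined.

\begin{thm}\label{thm5}
{\rm (i)}~If $m\in\MM$ has discrete spectrum, then so do all its twins, and their
relaxation rates take at most two values.

\smallskip
{\rm (ii)}~For the OU process and the band $[-a,a]$, the set of these values is
\[
\{1\}\ \mbox{ if } a<1,\qquad \{1,3\}\ \mbox{ if } a=1,\qquad
\{1,\mu_1\}\ \mbox{ if } a>1 .
\]
\end{thm}

Thus a symmetric band of half-width less than one standard deviation identifies the rate of
an OU driver without any assumption on the form of the diffusion. Wider bands do not, apart
from the single width for which $\mu_1=1$. As $a$ grows from 1 to infinity, $\mu=\mu_1$
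decreases from 2 to~0. The proof shows that, for $a>1$, a twin with rate $\mu$ has the
drift
\begin{equation}\label{slow}
v(x)=-x+2\,\frac{d}{dx}\ln\frac{\mu F(x)-xF'(x)}{F(x)-xF'(x)},\qquad
F(x)={}_1F_1\Bigl(-\frac\mu2;\frac12;\frac{x^2}2\Bigr).
\end{equation}
Here $v'(0)=3-4\mu$, so for wide bands the origin is repelling. The rare journeys of the OU
process from one tail to the other are then reproduced exactly by the barrier crossings of
a slowly relaxing process.

\section{Proofs}
\label{Sec5}

We begin with the classical facts that will be used. A {\em complete Bernstein function\/}
(CBF) is a function
\[
\Psi(\lambda)=\Psi(0)+\beta\lambda+\int_{(0,\infty)}\frac{\lambda}{\lambda+t}\,\sigma(dt),
\qquad \Psi(0),\beta\ge0,\quad \int\frac{\sigma(dt)}{1+t}<\infty,
\]
where $\sigma$ is a non-negative measure. We call $\sigma(\{t\})$ the {\em weight\/} of
$\Psi$ at~$t$. It equals $t^{-1}\lim_{\ep\dn0}\ep|\Psi(-t+i\ep)|$.

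\smallskip
{\bf [B$_1$]}~A function $\Psi$ is a CBF with $\Psi(0)=1$ if and only if it has a phase
bounded by~1 (Theorem~6.10 in~\cite{SSV}).

\smallskip
{\bf [B$_2$]}~(Krein's theorem; see~\cite{KK,KW} or Theorem~3.1 in~\cite{KM}.) Let $m$ be a
locally finite measure on $[0,l)$, $0<l\le\infty$. For $\lambda>0$ let $y$ be the minimal
non-negative solution of $dy'=\lambda y\,dm$ with $y(0)=1$, and put
$\Psi(\lambda)=\lambda m(\{0\})-y'(0+)$. This gives a bijection between such measures and
the CBFs with $\Psi(0)=1/l$. One has $\beta=m(\{0\})$, and $\Psi$ is rational exactly when
$m$ has finite support.

\smallskip
Let $m$ be a finite measure on $(0,l)$, $l<\infty$, with band data $(\mu_k,\gamma_k)$
defined as before; there may be finitely many of them, or none. Let $s(\lambda)$ and
$c_0(\lambda)$ be the values at $l$ of the solutions of $dy'=\lambda y\,dm$ with
$(y(0),y'(0+))$ equal to $(0,1)$ and $(1,0)$, respectively. Let $c_1(\lambda)$ be the value
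at 0 of the solution with $(y(l),y'(l-))=(1,0)$. Then~\cite{KK}
\begin{equation}\label{prod}
s(\lambda)=l\prod_k\Bigl(1+\frac\lambda{\mu_k}\Bigr),\qquad
c_0(-\mu_k)=\frac1{c_1(-\mu_k)}=(-1)^ke^{\gamma_k}.
\end{equation}
The CBFs which [B$_2$] attaches to $m$ and to its mirror image are $c_0/s$ and $c_1/s$.
Computing their residues, we get, with $w_k:=1/(\mu_k|s'(-\mu_k)|)$,
\begin{equation}\label{pf}
\frac{c_0}{s}=\frac1l+\sum_kw_ke^{\gamma_k}\frac{\lambda}{\lambda+\mu_k},\qquad
\frac{c_1}{s}=\frac1l+\sum_kw_ke^{-\gamma_k}\frac{\lambda}{\lambda+\mu_k}.
\end{equation}

Next let $m$ be a locally finite measure on $\R$, and let $s,c_0,c_1$ refer to its
restriction to $(0,1)$. Denote by $\Psi_-$ and $\Psi_+$ the CBFs which [B$_2$] attaches to
its restrictions to $(-\infty,0]$ and $[1,\infty)$, and by $\sigma_\pm$ their measures. The
minimal solutions on these half-lines, continued to $\R$, are the {\em Weyl solutions\/}
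$\psi_-$ and $\psi_+$, with $\psi_-(0)=\psi_+(1)=1$. The standard formula for passage
times~\cite{IM,KW} gives
\begin{equation}\label{UD}
U=\psi_-(1)=c_0+\Psi_-s,\qquad D=\psi_+(0)=c_1+\Psi_+s,\qquad UD-1=s\,\Omega,
\end{equation}
where $\Omega=\psi_-'\psi_+-\psi_-\psi_+'$ is the Wronskian. From Weyl's theory we need the
following.

\smallskip
{\bf [B$_3$]}~The atoms of $\sigma_\pm$ are the Dirichlet eigenvalues of the two
half-lines. A point $z$ lies outside the essential spectrum of $m$ if and only if both
$\Psi_\pm$ are meromorphic near $-z$. For such $z$ the Weyl solutions at $\lambda=-z$ are
defined up to constant factors, and $z$ is in the spectrum if and only if they are
proportional.

\smallskip
Part (ii) of the next lemma goes back to Krein (cf.~\cite{KK,Ec}). We include a short
proof.

\begin{lem}\label{lem1}
{\rm (i)}~Let measures $m_n$ on $(0,l)$ have bounded masses and converge vaguely on $(0,l)$
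to $m$. Then their functions $s$ converge locally uniformly to that of $m$, and each pair
$(\mu_k,\gamma_k)$ of $m$ is the limit of the $k$th pairs of the~$m_n$.

\smallskip
{\rm (ii)}~Let $0<\mu_1<\mu_2<\cdots$ be a finite or infinite sequence with
$\sum1/\mu_k<\infty$, let $\gamma_k\in\R$, and define $s$ and $w_k$ as above. The pairs
$(\mu_k,\gamma_k)$ are the band data of a finite measure on $(0,l)$ if and only if
\begin{equation}\label{sum}
\sum_kw_k\mu_k^{-1}\cosh\gamma_k<\infty,
\end{equation}
and that measure is unique.
\end{lem}

\begin{proof}
By scaling we may take $l=1$.

(i)~Along a subsequence, $m_n$ converges weakly on $[0,1]$ to
$m+\beta_0\delta_0+\beta_1\delta_1$. The coefficient of $\lambda^j$ in $c_0$ is the
integral of $(x_2-x_1)^+\cdots(x_j-x_{j-1})^+(1-x_j)$ with respect to the product measure.
For $s$ there is an additional factor~$x_1$. These kernels are continuous, and the
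coefficients are bounded by $\mbox{const}^j/j!$. Hence the two functions converge locally
uniformly to $c_0+\beta_0\lambda s$ and $s$. It remains to use Hurwitz's theorem
and~\eqref{prod}.

(ii)~Necessity and uniqueness follow from~\eqref{pf} and~[B$_2$]. For a finite sequence,
[B$_2$] applied to the first expression in~\eqref{pf} gives a measure with finite support
in $(0,1)$. Its poles and residues show that it has the required data. For an infinite
sequence, let $m_n$ be the measure obtained from the first $n$ pairs. Its numbers $w_k$ are
$w_k\prod_{j>n}(1-\mu_k/\mu_j)\le w_k$. Differentiating~\eqref{pf} at $\lambda=0$ we get
\[
\int\bigl((1-x)^2+x^2\bigr)\,m_n(dx)\le2\sum_kw_k\mu_k^{-1}\cosh\gamma_k .
\]
So the masses are bounded, and by~(i) any vague limit point has the required data.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
{\em The sets $K_k$.} Suppose that $U$ and $D$ have phases. Since
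$\int_0^\infty\bigl(t^{-1}\mathbf 1(t>1)-(t+\lambda)^{-1}\bigr)dt=\ln\lambda$, we have
\begin{equation}\label{shift}
\ln U(\lambda)=k\ln\lambda+\int_0^\infty\Bigl(\frac{\xi_\up(t)-k\mathbf 1(t>1)}{t}
-\frac{\xi_\up(t)-k}{t+\lambda}\Bigr)dt .
\end{equation}
If $\mu\in I_k$, then $(\xi_\up(t)-k)(t-\mu)\ge0$ a.e. Taking real parts at
$\lambda=-\mu+i\ep$ and using monotone convergence, we see that the limit $u(\mu)$ exists
and equals
\begin{equation}\label{u}
u(\mu)=k\ln\mu+\int_0^\infty\Bigl(\frac{\xi_\up(t)-k\mathbf 1(t>1)}{t}
-\frac{|\xi_\up(t)-k|}{|t-\mu|}\Bigr)dt .
\end{equation}
One has $\xi_\up=k$ a.e.\ on $I_k$, and for $t\notin I_k$ the function $-1/|t-\mu|$ is
concave in $\mu\in I_k$. Therefore $u$ is concave on $I_k$, strictly concave in its
interior, and upper semicontinuous by Fatou's lemma. Moreover, \eqref{shift} shows that
$U(-\mu)$ is analytic in the interior of $I_k$ and equals $(-1)^ke^{u(\mu)}$ there. The
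same applies to $d$ and~$D$.

The interval $I_k$ is closed in $(0,\infty)$, and it is bounded away from zero by the
integrability condition in~\eqref{phase}. No point of $I_k$ exceeds a point of $I_{k+1}$.
If $\mu$ belongs to both, then $\xi_\up-k\ge1$ to the right of $\mu$, so $u(\mu)=-\infty$
by~\eqref{u}. Consequently, if all the $K_k$ are non-empty, they are compact and convex and
$\max J_k<\min J_{k+1}$.

\smallskip
{\em Necessity and injectivity.} Let $m$ be locally finite and put
$n(t):=\#\{k:\mu_k<t\}$. By~\eqref{prod}, $s$ has phase~$n$. By~\eqref{UD},
$U/s=c_0/s+\Psi_-$ and $D/s=c_1/s+\Psi_+$ are CBFs equal to 1 at zero. So [B$_1$] shows
that $U$ and $D$ have phases and
\begin{equation}\label{sand}
n\le\xi_\up\le n+1,\qquad n\le\xi_\dn\le n+1\qquad\mbox{a.e.}
\end{equation}
In particular, $m\in\MM$ if and only if the phases are unbounded, so $\MM$ contains all
twins of its elements. For $m\in\MM$, \eqref{sand} says exactly that $\mu_k\in I_k$ for
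all~$k$.

The formula for weights shows that the weights of $U/s$ and $D/s$ at $\mu_k$ are
$w_ke^{u(\mu_k)}$ and $w_ke^{d(\mu_k)}$. Comparison with~\eqref{pf} gives
\begin{equation}\label{key}
e^{u(\mu_k)}=e^{\gamma_k}+\frac{\sigma_-(\{\mu_k\})}{w_k},\qquad
e^{d(\mu_k)}=e^{-\gamma_k}+\frac{\sigma_+(\{\mu_k\})}{w_k}.
\end{equation}
Hence $(\mu_k,\gamma_k)\in K_k$. The band data determine $m$ on $(0,1)$ by
Lemma~\ref{lem1}. Together with $U$ and $D$ they then determine $\Psi_\pm$ by~\eqref{UD},
and so the rest of $m$ by~[B$_2$].

\smallskip
{\em Sufficiency and surjectivity.} Suppose that $U$ and $D$ have phases, and choose
arbitrary points $(\mu_k,\gamma_k)\in K_k$, $k\ge1$. The $\mu_k$ are strictly increasing,
and their counting function satisfies $n\le\xi_\up$ a.e. Hence
$\sum1/\mu_k=\int n(t)t^{-2}dt<\infty$, and~\eqref{sand} holds. Define $s$
by~\eqref{prod} with $l=1$. By~[B$_1$], $U/s$ and $D/s$ are CBFs. Their weights at $\mu_k$
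are
\[
w_ke^{u(\mu_k)}\ge w_ke^{\gamma_k}\qquad\mbox{and}\qquad
w_ke^{d(\mu_k)}\ge w_ke^{-\gamma_k}.
\]
The integrability condition in the definition of a CBF now implies~\eqref{sum}. So there is
a finite measure on $(0,1)$ with the chosen data; let $c_0,c_1$ be its functions.
By~\eqref{pf} and the last display,
\[
\Psi_-:=\frac Us-\frac{c_0}s\qquad\mbox{and}\qquad\Psi_+:=\frac Ds-\frac{c_1}s
\]
are CBFs vanishing at zero. By~[B$_2$] they come from locally finite measures on
$(-\infty,0]$ and $[1,\infty)$. The sum of the three measures belongs to $\MM$ and,
by~\eqref{UD}, has the prescribed $U$ and~$D$.

\smallskip
{\em The topology.} The function $L_\tau(\cdot)$ in~\eqref{loc} is a.s.\ continuous with
compact support. So the laws of passage times depend continuously on $m$, and the set of
twins is closed. Further, for any $x<0$,
\[
T_\up\ge m([x,1/2])\,\min_{[x,1/2]}L_\tau .
\]
The minimum does not depend on $m$ and is positive with positive probability. As the law of
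$T_\up$ is fixed, $m([x,1/2])$ is bounded over the set of twins. Using $T_\dn$ in the same
way, we conclude that this set is compact. The bijection constructed above is continuous by
Lemma~\ref{lem1}(i), and so it is a homeomorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
(i)~By~[B$_3$], the functions $\Psi_\pm$ are meromorphic near $-\mu_k$, where they have at
most simple poles. So $U$ and $D$ are analytic there by~\eqref{UD}, and non-zero
by~\eqref{key}. Their phases are thus constant near $\mu_k$, and equal to $k$ since
$\mu_k\in I_k$. Hence $\mu_k$ is interior to~$I_k$. It suffices to find an interior point
$\mu$ of $I_k$ with $(UD)(-\mu)>1$. If $\mu_k$ is not such a point, then $\Psi_\pm$ have
no pole at $-\mu_k$ by~\eqref{key}, and $\Omega(-\mu_k)\ne0$ by~[B$_3$]. So
$UD-1=s\Omega$ changes sign at $-\mu_k$, and a neighbouring point will do.

(ii)~In the interior of $I_k$ the functions $U(-\mu)$ and $D(-\mu)$ are analytic, so
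$\Psi_\pm(-\mu)$ are meromorphic and there is no essential spectrum. Since $\mu_k\in I_k$
and a neighbourhood of $\mu_k$ lies in the spectrum, $I_k=\{\mu_k\}$. Finally, \eqref{key}
gives $u(\mu_k)=\gamma_k=-d(\mu_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
For $a\in(0,1)$ let $s_L$ and $s_R$ be the functions $s$ of the restrictions of $m$ to
$(0,a)$ and $(a,1)$. The Laplace transforms of the exit time from the band, starting at $a$
and restricted to exits at 0 and at 1, are
\[
\pi_0(a)=s_R/s,\qquad\pi_1(a)=s_L/s .
\]
By the strong Markov property the record determines $U$, $D$ and all $\pi_i(a_j)$. The
converse also holds. For $\lambda>0$ and $0<j<p$, the two one-step transforms from $a_j$
are the coefficients expressing $y(a_j)$ through $y(a_{j-1})$ and $y(a_{j+1})$ for all
solutions $y$, and so they are determined by the independent solutions $\pi_0,\pi_1$. For
$j=0$ and $j=p$ one uses $\psi_-=\pi_0+U\pi_1$ and $\psi_+=D\pi_0+\pi_1$.

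\smallskip
{\em Necessity.} Normalise $\phi_k'(0+)=1$. Then
\begin{equation}\label{ratio}
s_L(-\mu_k)=\phi_k(a),\qquad|s_R(-\mu_k)|=e^{\gamma_k}|\phi_k(a)| .
\end{equation}
If $\phi_k(a_j)\ne0$, then $\pi_1(a_j)$ has a pole at $-\mu_k$, and
$|\pi_0(a_j)/\pi_1(a_j)|$ tends to $e^{\gamma_k}$ there. So any measure with the same
record has $(\mu_k,\gamma_k)$ among its band data. This is its $k$th pair, because the sets
$J_1,J_2,\ldots$ are disjoint.

\smallskip
{\em Sufficiency.} First let $\tilde m$ be a twin of $m$ obtained by changing a single pair
$(\mu_k,\gamma_k)$, $k\in C$, to $(\nu,\gamma)$. Note that $k\ge2$, as $\phi_1$ has no
zeros in $(0,1)$, and that $\mu_{k-1}<\nu<\mu_{k+1}$. Fix an inner level $a=a_j$. We will
construct $\tilde m$ on $(0,1)$ by gluing two measures at~$a$.

Let $\Theta_L$ be the function $c_1/s$ for $(0,a)$ and $\Theta_R$ the function $c_0/s$ for
$(a,1)$. Evaluating at $a$ the Wronskian of the solutions vanishing at 0 and at 1, we get
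\begin{equation}\label{glue}
M:=\Theta_L+m(\{a\})\lambda+\Theta_R=\frac{s}{s_Ls_R}.
\end{equation}
This is a meromorphic CBF, so its zeros and poles alternate. Its poles are the zeros of
$s_Ls_R$, and include $-\mu_k$ by~\eqref{ratio}. Its zeros are zeros of~$s$. Hence $-\mu_k$
is the only zero of $s_Ls_R$ strictly between $-\mu_{k+1}$ and $-\mu_{k-1}$. Put
\[
R(\lambda):=\frac{1+\lambda/\nu}{1+\lambda/\mu_k}.
\]
Moving a pole from $-\mu_k$ to $-\nu$ preserves the alternation, so $M/R$ is a CBF
by~[B$_1$]. Let $w>0$ be its weight at $\nu$, and take $\vartheta\in(0,1)$.

In the band data of each of the intervals $(0,a)$ and $(a,1)$, replace the eigenvalue
$\mu_k$ by $\nu$ and keep all the other pairs. The functions $s$ become $Rs_L$ and $Rs_R$.
Choose the numbers $\gamma_L,\gamma_R$ paired with $\nu$ so that the new functions
$\tilde\Theta_L$ and $\tilde\Theta_R$ have weights $\vartheta w$ and $(1-\vartheta)w$
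at~$\nu$. At every other eigenvalue $t$ of these intervals the weights are divided by
$R(-t)$, which is positive and bounded away from zero and infinity. So~\eqref{sum} is
preserved, and Lemma~\ref{lem1} gives finite measures on $(0,a)$ and $(a,1)$.

The CBFs $M/R$ and $\tilde\Theta_L+\tilde\Theta_R$ have the same measure and the same value
at zero. Their difference is therefore $\beta\lambda$ with $\beta\ge0$. Join the two
measures, putting mass $\beta$ at~$a$. By~\eqref{glue}, the function $s$ of the resulting
measure is $Rs_L\cdot Rs_R\cdot M/R=Rs$. Hence $\pi_0(a)$ and $\pi_1(a)$ are unchanged, and
the eigenvalues are those of~$\tilde m$.

It remains to match the $\gamma_i$. Let $i\ne k$. If $\phi_i(a)\ne0$, then $\gamma_i$ is
unchanged by~\eqref{ratio}. If $\phi_i(a)=0$, then $\phi_i'$ is continuous at $a$, so
$\gamma_i$ is the sum of the corresponding numbers for the two intervals and is again
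unchanged. For the same reason the new $\gamma_k$ is $\gamma_L+\gamma_R$, which
by~\eqref{pf} equals a constant plus $\ln((1-\vartheta)/\vartheta)$. We choose $\vartheta$
to make it equal to~$\gamma$. By the uniqueness in Lemma~\ref{lem1}, the glued measure is
then $\tilde m$ on $(0,1)$.

Since $a_j$ was arbitrary, $\tilde m$ has the same record as $m$. It also has the same set
$C$, as $s_L$ and $s$ were multiplied by the same factor. By iteration, the record is
preserved when finitely many pairs with $k\in C$ are changed. The general case follows from
Theorem~\ref{thm1}(ii), because the record depends continuously on the measure, as is seen
from~\eqref{loc} with $\tau$ an exit time.
\end{proof}

For the remaining proofs we pass to the Schr\"odinger form. Let $\mathcal Q$ be the class
of real analytic functions $q$ on $\R$ such that $q(x)-x^2/4$ is bounded and the lowest
eigenvalue of $-d^2/dx^2+q$ is zero. Let $y_0>0$ be the corresponding eigenfunction. By a
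{\em solution at $z$\/} we mean a non-zero real solution of $-y''+qy=zy$. Comparison with
the parabolic cylinder equation shows that, at each end of the line,
\begin{equation}\label{ric}
r_y:=y'/y=\pm x/2+O(1/|x|),
\end{equation}
the minus sign occurring exactly when $y$ is square integrable at that end.

We associate with $q$ the diffusion~\eqref{sde} with drift $v=2y_0'/y_0=-x+O(1/|x|)$. It is
positive recurrent and has discrete spectrum. The OU process corresponds to $q=x^2/4-1/2$,
$y_0=e^{-x^2/4}$. If $y$ is a solution at $z$, then $Y=y/y_0$ solves $Y''+vY'=-zY$, and the
derivative of $Y$ on the natural scale is a fixed positive multiple of $y_0^2Y'$. The Weyl
solutions correspond to those $y$ which are square integrable at $-\infty$ or at~$+\infty$.

\begin{lem}\label{lem2}
Let $q\in\mathcal Q$, and let $(\mu_j,\gamma_j)$ be the band data for $[a,b]$. Let $f$ be a
solution at $\mu=\mu_k$ vanishing at $a$ and $b$, and let $g$ be a solution at a point
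$\nu>0$ different from all the $\mu_j$. Suppose that $V:=fg'-f'g$ has no real zeros. Put
$F=f/y_0$, $G=g/y_0$. Then $\tilde q:=q-2(V'/V)'$ belongs to $\mathcal Q$, with
\begin{equation}\label{ground}
\tilde y_0=y_0\,\frac{\mu FG'-\nu F'G}{FG'-F'G}.
\end{equation}
The associated diffusion is the twin obtained by replacing $(\mu_k,\gamma_k)$ with
$(\nu,\ln|G(b)/G(a)|)$.
\end{lem}

\begin{proof}
We have $V'=(\mu-\nu)fg$. So, for large $|x|$, the function $\chi:=V'/V$ satisfies
\[
\chi=\frac{\mu-\nu}{r_g-r_f},\qquad\chi'=\chi\,(r_f+r_g-\chi).
\]
Let $x\to+\infty$; the other end is similar. If $f$ and $g$ have different signs
in~\eqref{ric}, then $\chi$ and $r_f+r_g$ are $O(1/x)$. If they have the same sign, then
$(fg/x)'=\pm fg\,(1+O(x^{-2}))$. Integrating this from a fixed point in the growing case,
and to infinity in the decaying case, we get $V=\pm(\mu-\nu)fg\,(x^{-1}+O(x^{-3}))$. Thus
$\chi=\pm x+O(1/x)=r_f+r_g+O(1/x)$. In all cases $\chi=O(x)$ and $\chi'=O(1)$. Hence
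$\tilde q-x^2/4$ is bounded.

By Crum's theorem~\cite{Cr}, for $z\ne\mu,\nu$ the formula
\begin{equation}\label{crum}
\tilde y=(\mu-z)y+(\nu-\mu)\,g\,\frac{fy'-f'y}{V}
\end{equation}
defines a linear bijection between the solutions at $z$ for $q$ and for $\tilde q$.
Moreover, $f/V$ is a solution at $\nu$ for~$\tilde q$. Since
$\tilde y/y=\mu-z-\chi(r_y-r_f)=O(x^2)$, the bijection preserves square integrability at
each end. So the two operators have the same eigenvalues outside $\{\mu,\nu\}$. In
particular $\tilde q\in\mathcal Q$, and its ground state is the image of $y_0$, which
is~\eqref{ground}.

At a zero of $f$, formula~\eqref{crum} reduces to $\tilde y=(\nu-z)y$. Therefore
\begin{equation}\label{same}
\tilde y/\tilde y_0=(1-z/\nu)\,y/y_0\qquad\mbox{at } x=a \mbox{ and at } x=b .
\end{equation}
Applied to the Weyl solutions at $z=-\lambda<0$, this shows that $U$ and $D$ are unchanged.
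Now let $z=\mu_j$, $j\ne k$. By~\eqref{prod}, all solutions at $z$ satisfy
$Y(b)=(-1)^je^{\gamma_j}Y(a)$. By~\eqref{same} this remains true after the transformation,
so $(\mu_j,\gamma_j)$ is among the new band data. Finally, $\tilde Y=f/(V\tilde y_0)$
vanishes at $a$ and $b$, and at these points
$\tilde y_0^2\tilde Y'=-\tilde y_0/g=-\nu/G$. So $(\nu,\ln|G(b)/G(a)|)$ is also among the
new data. It must be the $k$th pair, since a twin has exactly one eigenvalue in each~$J_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
(i)~The spectrum of the OU process is $\{0,1,2,\ldots\}$. By Theorem~\ref{thm2}(i) it
suffices to show that infinitely many $\mu_k$ are not integers. Suppose the contrary. Let
$l=b-a$, $x_0=(a+b)/2$, and let $\bar q=(x_0^2+l^2/12)/4-1/2$ be the mean of
$q=x^2/4-1/2$ over $[a,b]$. By the classical asymptotics, $\mu_k=(\pi k/l)^2+\bar q+o(1)$.
The third differences of the $\mu_k$ are eventually integers and tend to zero, so they
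eventually vanish. Hence $\mu_k=(\pi k/l)^2+\bar q$ for all large $k$, and both
$\pi^2/l^2$ and $\bar q$ are rational.

Put $Q=q-\bar q$, and let $S(\kappa)$ be the value at $b$ of the solution of
$y''=(\kappa^2+Q)y$ with $y(a)=0$, $y'(a)=1$. By Hadamard's theorem, $S$ is the product of
$\kappa^{-1}\sinh l\kappa$ and a rational function of $\kappa^2$ having a finite non-zero
limit at infinity. So the expansion of $\ln(\kappa S)-l\kappa$ as $\kappa\to\infty$
contains only even powers of $1/\kappa$. On the other hand, the equation has two solutions
whose logarithmic derivatives are, uniformly on $[a,b]$,
\[
r_\pm=\pm\kappa\pm\frac{Q}{2\kappa}-\frac{Q'}{4\kappa^2}\pm\frac{Q''-Q^2}{8\kappa^3}
+O(\kappa^{-4}),
\]
and $S=\bigl(\exp\int_a^br_+-\exp\int_a^br_-\bigr)/(r_+(a)-r_-(a))$. The coefficient of
$\kappa^{-3}$ in $\ln(\kappa S)$ is thus $\frac18\int_a^b(Q''-Q^2)$, and it must vanish.
Since $Q''=1/2$, this means that
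\[
\frac{x_0^2l^2}{3}+\frac{l^4}{180}=8,\qquad\mbox{that is,}\qquad
\frac{(4\bar q+2)\,l^2}{3}-\frac{l^4}{45}=8 .
\]
So $l^2$ is algebraic, and then so is $\pi^2$, a contradiction.

\smallskip
(ii)~Density follows from Theorem~\ref{thm1}(ii). For the rest, it is enough to show that,
starting from any $q\in\mathcal Q$, Lemma~\ref{lem2} can move the $k$th pair
$(\mu,\gamma_k)$ to any $(\nu,\gamma)\in K_k$ with $\nu\ne\mu$. Indeed, as the spectrum is
discrete, $J_k$ lies in the interior of $I_k$ (see the first paragraph of the next proof).
So if $K_k$ contains two points with the same abscissa, it has interior points, and one can
pass between the two in two moves.

Between $\mu$ and $\nu$, end points included, $U(-z)$ and $D(-z)$ are finite and have the
sign $(-1)^k$. Let $y_-$ and $y_+$ be solutions at $\nu$ that are square integrable at
$-\infty$ and $+\infty$, respectively. As $s(-\nu)\ne0$, we can normalise them by
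$y_\pm(a)=y_0(a)$, and then
\[
(y_-/y_0)(b)=U(-\nu),\qquad(y_+/y_0)(b)=1/D(-\nu).
\]
The condition $(\nu,\gamma)\in K_k$ says that some convex combination $g$ of $y_-$ and
$y_+$ has $G(a)=1$ and $G(b)=(-1)^ke^\gamma$. We have to show that its Wronskian with $f$
has no zeros.

First, the Wronskian of $f$ and $y_+$ has no zeros on $[a,\infty)$. The argument is
from~\cite{GST1}. The Dirichlet operator $H$ on $(a,\infty)$ has no eigenvalue strictly
between $\mu$ and $\nu$, since that would give a zero of~$D$. The Wronskian does not vanish
at $a$. If it vanished at $x_1>a$, we could continue $f$ beyond $x_1$ by a multiple of
$y_+$ and obtain a function $y$ in the domain of $H$ with
\[
\bigl\|\bigl(H-\tfrac{\mu+\nu}2\bigr)y\bigr\|=\tfrac{|\mu-\nu|}2\,\|y\| .
\]
By the spectral theorem $y$ would be a combination of eigenfunctions for $\mu$ and $\nu$,
and hence analytic. This is impossible, because it solves different equations on the two
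sides of~$x_1$. In the same way, the Wronskian of $f$ and $y_-$ has no zeros on
$(-\infty,b]$.

Introduce Pr\"ufer angles by $\cot\theta=y'/y$, with $\theta_f(a)=0$ and
$\theta_\pm(a),\theta_g(a)\in(0,\pi)$. We have just shown that
\begin{equation}\label{pr}
0<\theta_+-\theta_f<\pi\ \mbox{ on }[a,\infty),\qquad
0<\theta_--\theta_f<\pi\ \mbox{ on }(-\infty,a].
\end{equation}
The difference $U(-\nu)-1/D(-\nu)$ is zero or has the sign $(-1)^k$, and it is a positive
multiple of $s(-\nu)(y_-'(a)-y_+'(a))$.

Let $\nu>\mu$. Then $s(-\nu)$ has the sign $(-1)^k$, so
$\theta_-\le\theta_g\le\theta_+$ at $a$, and hence everywhere. Sturm's comparison theorem
gives $\theta_g>\theta_f$ on $[a,\infty)$ and $\theta_g<\theta_f+\pi$ on $(-\infty,a]$. If
$\nu<\mu$, then instead $\theta_+\le\theta_g\le\theta_-$, while $\theta_g<\theta_f+\pi$ on
$[a,\infty)$ and $\theta_g>\theta_f$ on $(-\infty,a]$. In both cases~\eqref{pr} supplies
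the missing inequalities, and $0<\theta_g-\theta_f<\pi$ on~$\R$. So $V$ has no zeros.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm5}]
(i)~By~[B$_3$] and~\eqref{UD}, the spectrum is discrete if and only if $U$ and $D$ are
meromorphic in the plane, and this property is shared by all twins. The phases are then
integer-valued step functions, which jump up at zeros and down at poles. At an end point of
$I_k$ neither phase jumps down and at least one jumps up, so $UD$ vanishes there. Hence
\[
J_k=\{\mu\in I_k:(UD)(-\mu)\ge1\}
\]
lies in the interior of $I_k$. By the strict concavity of $u+d$, one has $(UD)(-\mu)=1$ at
the end points of $J_k$ and nowhere else in~$J_k$.

Let $Z$ be the set of $z>0$ for which $U(-z)=1/D(-z)$, the value $\infty$ being allowed.
This set is common to all twins. It contains the end points of each $J_k$ and has a
smallest element $z_1\le\min J_1$. Take any twin, and let $\mu_k$, $s$, $\Omega$ refer to
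it. If $z>0$ is none of the $\mu_k$, a solution at $\lambda=-z$ is determined by its values
at 0 and~1. So, by~[B$_3$], such a $z$ is an eigenvalue if and only if $z\in Z$.

If $\mu_1>z_1$, it follows that the relaxation rate is~$z_1$. Otherwise
$\mu_1=z_1=\min J_1$. Then $\Psi_\pm$ have no pole at $-z_1$ by~\eqref{key}, so $z_1$ is an
eigenvalue if and only if $-z_1$ is a multiple zero of $UD-1=s\Omega$. By strict concavity,
this happens if and only if $J_1$ is a point. If $J_1$ is not a point, the smallest
positive eigenvalue is the next element of $Z$, which is $\max J_1$. Thus the relaxation
rate equals $z_1$, except when $\mu_1=z_1<\max J_1$, in which case it equals $\max J_1$.

\smallskip
(ii)~Now let $\mu_k$ refer to the OU process. Outside $\{\mu_k\}$, the set $Z$ coincides
with the set of positive integers. The Hermite polynomials $x$, $x^2-1$ and $x^3-3x$ are
eigenfunctions with eigenvalues 1, 2 and~3. Let $\rho$ be the first Dirichlet eigenvalue of
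$(a,\infty)$. It increases with $a$, and equals 1 at $a=0$ and 2 at $a=1$. Similarly,
$\mu_1$ decreases with $a$ and equals 2 at $a=1$. The number $\mu_2$ is the first Dirichlet
eigenvalue of $(0,a)$, so $\mu_2>1$ for all $a$, and $\mu_2>3$ for $a=1$.

If $a<1$, then $z_1=1<\rho<\mu_1$ and $D$ has a pole at $-\rho$. So the interval $J_1$,
which contains $\mu_1$, does not contain $z_1$. By~(i), all twins have rate~1.

Let $a\ge1$, so that $\mu:=\mu_1\in(0,2]$. The first eigenfunction of the band is the
function $F$ from~\eqref{slow}. One has $F=1+\sum_{j\ge1}F_jx^{2j}$ with all $F_j\le0$, and
therefore $F-xF'\ge1$. Hence, if $\mu\ne1$, Lemma~\ref{lem2} applies with $G=x$ and
$\nu=1$. It shows that $1\in J_1$, and by~\eqref{ground} the resulting twin has the
drift~\eqref{slow}.

If $a>1$, then $\mu_1<\rho$, so $\mu_1\in Z$ by~\eqref{key} and $z_1=\min\{1,\mu_1\}$. When
$\mu_1\ne1$, the end points of $J_1$ are thus 1 and $\mu_1$. By~(i) these are the two
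rates, and the twin~\eqref{slow} has rate~$\mu_1$. When $\mu_1=1$, the OU process itself
has $\mu_1=z_1$ as an eigenvalue. Then $J_1$ is a point and all twins have rate~1.

Finally let $a=1$, and take $F=x^2-1$. The choices $G=x$, $\nu=1$ and $G=x^3-3x$, $\nu=3$
give $FG'-F'G=-(1+x^2)$ and $FG'-F'G=3+x^4$, respectively. Lemma~\ref{lem2} applies to
both, so $J_1=[1,3]$ and the rates are 1 and~3. In these two cases~\eqref{ground} reads
\[
\frac{\tilde y_0}{y_0}=\frac{2}{1+x^2}\qquad\mbox{and}\qquad
\frac{\tilde y_0}{y_0}=\frac{6(1+x^2)}{3+x^4}.
\]
The drifts $2\tilde y_0'/\tilde y_0$ are those in~\eqref{drifts}, which also
proves~[E$_1$].
\end{proof}

\end{document}
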